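# A Convexity Proof of the DU-Shapley Bias Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

DU-Shapley approximates the Shapley value of a dataset by replacing the amount of data in a random coalition of given cardinality with its mean. Garrido-Lucero, Heymann, Vono, Loiseau and Perchet bounded the resulting bias by a quantity of order $\ln(I)/I$, where $I$ is the number of dataset owners. We give a short proof of their bound, using only Jensen's inequality, a chord of a concave function and a telescoping sum. The proof yields an explicit, scale-invariant estimate. The published inequality follows with a constant that does not grow with $I$, and a three-player example shows that the remaining logarithmic dependence of this constant on the dataset sizes is unavoidable. We also give a short proof of the uniform limit theorem that motivates the approximation.

## 1 Introduction

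Parties who pool their data to train a model need a rule for attributing the gain. The Shapley value [1] is the usual choice, but its definition involves exponentially many coalitions. For utilities determined by the number of pooled data points, Garrido-Lucero et al. [2] introduced DU-Shapley, which uses a single marginal contribution for each coalition cardinality.

Their main quantitative result [2, Theorem 5] compares the Shapley value $\varphi_i$ with DU-Shapley $\psi_i$. In the notation of Section 2, it asserts that some $\kappa>0$ satisfies, for every player $i$,

$$
|\varphi_i-\psi_i|\le \frac{\kappa}{(I-1)\mu^2}\Big(\sigma^2\big(1+\ln(I-1)\big)+\zeta\Big). \tag{1}
$$

The argument in [2], which is the only one we know, uses four lemmas. It expands the utility to second order, computes a variance, and splits the Taylor remainder over a typical and an atypical event. The first part is bounded by a harmonic sum, and the second by an exponential tail estimate and an integral comparison.

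**Contributions.** We show that none of these steps is needed.

1. We bound the bias by a telescoping sum (Theorem 2) and deduce (1) under the original hypothesis (Corollary 3). The only ingredient shared with [2] is Hoeffding's comparison of sampling with and without replacement, whose short proof we include.
2. We determine how $\kappa$ must depend on the dataset sizes. The statement in [2] leaves this open, while its proof produces a constant depending on the utility alone. That stronger assertion is false in general, and true for bounded utilities (Proposition 4).
3. We derive the almost sure uniform limit [2, Theorem 2] from the same sampling comparison (Theorem 1).

**Additional Related Work.** The sampling comparison is due to Hoeffding [3]. We prove it with the coupling of Ben-Hamou, Peres and Salez [4], which builds on Luh and Pippenger [5]. Controlling one Jensen gap by another through second derivatives is a known device; see Dragomir [6] and, for the logarithm, Dragomir and Gomm [7].

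We have not found our telescoping inequality (Lemma 2) in the literature. Its two ingredients, the size biasing of a sum [8] and Chebyshev's sum inequality, are classical. It was suggested by Lorden's renewal inequality [9], where the same constant $\mathbb E[X^2]/\mathbb E[X]$ appears.

Tamine et al. [10] recently analyzed DU-Shapley for smooth functionals of kernel mean embeddings, with i.i.d. owners of bounded dataset size. Their Taylor-based results concern a different model and do not give (1).

## 2 Problem Formulation and Notation

This section recalls the setting of [2]. We write $[I]=\{1,\dots,I\}$.

### 2.1 Model

There are $I\ge2$ players, and player $j$ owns $n_j\ge1$ data points. A coalition $S\subseteq[I]$ has utility $w(\sum_{j\in S}n_j)$. The hypothesis of [2] is the following.

**H1.** The map $w:\mathbb R_+\to\mathbb R$ is increasing and of class $C^2$, and $x^2|w''(x)|$ has a finite limit as $x\to\infty$.

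By continuity, H1 implies that

$$
c:=\sup_{x\ge1}x^2|w''(x)|<\infty .
$$

Fix a player $i$ and put $N=I-1$. The sizes $(n_j)_{j\ne i}$ have minimum $n^{\min}$ and maximum $n^{\max}$, and we set

$$
\mu=\frac1N\sum_{j\ne i}n_j,\qquad \sigma^2=\frac1N\sum_{j\ne i}(n_j-\mu)^2,\qquad R=\max_{j\ne i}|n_j-\mu|,
$$

$$
\tau=\frac{n^{\max}}{n^{\min}},\qquad \zeta=\frac{R^2\tau^2}{4n^{\max}} .
$$

These quantities depend on $i$ and carry the subscript $-i$ in [2].

### 2.2 Shapley Value and DU-Shapley

Let $g(x)=w(x+n_i)-w(x)$ be the contribution of player $i$ to a pool of $x$ points. Let $Y_k$ be the number of points owned by a uniformly random set of $k$ other players, so that $\mathbb E Y_k=k\mu$. The Shapley value and DU-Shapley are

$$
\varphi_i=\frac1I\sum_{k=0}^{N}\mathbb E\,g(Y_k),\qquad \psi_i=\frac1I\sum_{k=0}^{N}g(k\mu). \tag{2}
$$

As in the proof of [2, Theorem 5], the arguments $k\mu$ are not rounded.

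## 3 Guarantees for the Discrete Uniform Shapley Value

Section 3.1 explains the idea, and Sections 3.2 and 3.3 state the results. Complete proofs are in Appendix A.

### 3.1 Insights behind the Proof

By (2), the bias is an average of the Jensen gaps $\mathbb E g(Y_k)-g(\mathbb E Y_k)$. Under H1, the curvature of $g$ is at most a multiple of that of a logarithm $f$. It therefore suffices to bound the gaps of $f$, and these can only grow when $Y_k$ is replaced by a sum $Z_k$ of $k$ independent draws.

The key observation is that each gap is then controlled by an increment:

$$
f(k\mu)-\mathbb E f(Z_k)\le\frac{\sigma^2}{\mu^2}\big(\mathbb E f(Z_k)-\mathbb E f(Z_{k-1})\big).
$$

The right-hand sides telescope, so no estimate of an individual gap or of a tail probability is required.

### 3.2 Asymptotic Guarantee

DU-Shapley is motivated in [2] by the limit law of the effective size of a random coalition. Given positive weights $\gamma_j$, this size is

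$$
q(S)=\left\lfloor\frac{\big(\sum_{j\in S}\gamma_jn_j\big)^2}{\sum_{j\in S}\gamma_j^2n_j}\right\rfloor,\qquad q(\varnothing)=0 .
$$

**Theorem 1.** *Let $(n_j)$ and $(\gamma_j)$ be positive sequences. Suppose that the empirical means of $(\gamma_jn_j)_{j\le I}$ and $(\gamma_j^2n_j)_{j\le I}$ converge to positive limits $\mu_A$ and $\mu_B$, and that their empirical variances stay bounded. Let $U$ be uniform on $(0,1)$ and $K_I=\lfloor(I+1)U\rfloor$. Given $K_I$, let $S_I$ be uniform among the subsets of $[I]$ of cardinality $K_I$. Then $q(S_I)/q([I])\to U$ almost surely.*

Here $K_I$ is uniform on $\{0,\dots,I\}$. As in the proof in [2], the common variable $U$ gives almost sure convergence its meaning. The hypotheses of [2, Theorem 2] imply ours, and no further condition is placed on the joint law of the sets $S_I$.

### 3.3 Non-Asymptotic Guarantees

Our main result is the following. Its proof does not use Theorem 1.

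**Theorem 2.** *Under H1, every player $i$ satisfies*

$$
|\varphi_i-\psi_i|\le\frac{8c\,\sigma^2}{I\mu^2}\ln\Big(1+\frac{(I-1)\mu}{n^{\min}}\Big)\le\frac{8c\,\sigma^2}{I\mu^2}\big(1+\ln(I-1)+\ln\tau\big). \tag{3}
$$

The published bound is a direct consequence.

**Corollary 3** ([2, Theorem 5]). *Assume H1, and let $\nu$ be the second smallest of $n_1,\dots,n_I$, counted with multiplicity. Then (1) holds for all players with any $\kappa\ge 8c\,(4+\ln\nu)$.*

Since $\nu\le\max\{n_1,n_2\}$, one constant serves all $I$ and all $i$ along any sequence of owners, however large or uneven the later datasets are.

Both quantities in (2) are linear in the utility. Applying Corollary 3 in each bin therefore gives the non-parametric regression bound [2, Corollary 6] as well.

## 4 Dependence of the Constant on the Dataset Sizes

The factor $\ln\nu$ in Corollary 3 has the right order, although it can be dropped for utilities such as an accuracy.

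**Proposition 4.**

*(a) Let $w(x)=\ln(1+x)$, which satisfies H1. Let $I=3$ and $(n_1,n_2,n_3)=(m,m^2,m^2)$ for an integer $m\ge2$, so that $\nu=m^2$. If (1) holds for $i=3$, then $\kappa\ge\frac16\ln(m/9)$.*

*(b) If $w$ satisfies H1 and $|w|\le M$, then (1) holds with any $\kappa\ge16M+4c$, even when $\zeta$ is replaced by $0$.*

Part (a) shows that $\kappa$ cannot in general depend on $w$ alone. The discrepancy with [2] comes from one step in the proof of its Lemma 3, where $\mathbb P(|Y_k-k\mu|>k\mu/2)$ is bounded by $\exp(-k\mu^2/(2n^{\max}))$. Hoeffding's tail inequality gives $2\exp(-k\mu^2/(2(n^{\max})^2))$ instead.

With this correction, the argument of [2] proves (1) with $R^2\tau^2$ in place of $\zeta$ and a constant depending only on $w$. Theorem 2 implies that corrected statement with $\kappa=8c$, and improves its remainder from $R^2\tau^2$ to $\sigma^2\ln\tau$. The example in (a), where $\tau=m$, also shows that the order $\ln\tau$ is optimal.

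## 5 Conclusion

The bias of DU-Shapley is an average of Jensen gaps that is dominated by a telescoping sum. This gives a short proof of the bound of [2] with an explicit constant, whose dependence on the dataset sizes has the optimal order.

**Limitations.** We have not optimized the numerical factor $8$. Like (1), Theorem 2 concerns utilities determined by the pooled dataset size. It gives no rate for the heterogeneous linear regression model of [2].

## A Missing proofs

Sections A.1–A.3 contain the whole proof of (1). Sections A.4 and A.5 prove the two complementary results.

### A.1 Technical lemmata

**Lemma 1** (Hoeffding [3]). *Let $b_1,\dots,b_N$ be real numbers and $1\le k\le N$. Let $Y$ and $Z$ be the sums of $k$ uniform draws from this list, without and with replacement respectively. Then $\mathbb E F(Y)\le\mathbb E F(Z)$ for every function $F$ that is convex on an interval containing the values of $Z$.*

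*Proof* (following [4, 5]). Draw independent uniform indices $J_1,J_2,\dots$ from $[N]$. Take $Z=b_{J_1}+\dots+b_{J_k}$, and let $S$ be the set of the first $k$ distinct indices that appear. The indices $J_1,\dots,J_k$ all lie in $S$. By invariance under relabelling, $S$ is a uniform $k$-subset and, given $S$, each of $J_1,\dots,J_k$ is uniform on $S$. Thus $\mathbb E[Z\mid S]=\sum_{j\in S}b_j$, which has the law of $Y$. The conditional Jensen inequality concludes the proof. ∎

**Lemma 2.** *Let $X_1,X_2,\dots$ be i.i.d. positive random variables taking finitely many values, with mean $\mu$ and variance $\sigma^2$. Put $Z_k=X_1+\dots+X_k$ and $Z_0=0$. Let $f:[0,\infty)\to\mathbb R$ be concave, with $x\mapsto xf(x)$ convex, and write $L_k=\mathbb E f(Z_k)$. Then, for every $k\ge1$,*

$$
f(k\mu)-L_k\le\frac{\sigma^2}{\mu^2}\,(L_k-L_{k-1}).
$$

*Proof.* Let $\mu^*=\mathbb E[X_1^2]/\mu=\mu+\sigma^2/\mu$. Fix $z\ge0$, and set $h(x)=f(z+x)-f(z)$ and $\lambda=h(\mu^*)/\mu^*$. Since $h$ is concave and $h(0)=0$, we have $h(x)\ge\lambda x$ for $0\le x\le\mu^*$ and $h(x)\le\lambda x$ for $x\ge\mu^*$. Hence

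$$
\mathbb E\big[(X_k-\mu^*)\,h(X_k)\big]\le\lambda\,\mathbb E\big[(X_k-\mu^*)X_k\big]=0 .
$$

As $Z_{k-1}$ is independent of $X_k$, we may take $z=Z_{k-1}$ and average. This gives

$$
\mathbb E[X_kf(Z_k)]\le\mu L_{k-1}+\mu^*(L_k-L_{k-1}).
$$

On the other hand, the symmetry of $X_1,\dots,X_k$ and Jensen's inequality for $xf(x)$ give

$$
\mathbb E[X_kf(Z_k)]=\frac1k\,\mathbb E[Z_kf(Z_k)]\ge\mu f(k\mu).
$$

Combine the last two displays, divide by $\mu$ and subtract $L_k$. ∎

### A.2 Proof of Theorem 2

Put $a=n^{\min}\ge1$ and $f(x)=\ln(1+x/a)$. The function $f$ is concave with $f(0)=0$, and $xf(x)$ is convex because its second derivative is $(2a+x)/(a+x)^2$. For $x\ge a$,

$$
|g''(x)|\le|w''(x+n_i)|+|w''(x)|\le\frac{2c}{x^2}\le\frac{8c}{(a+x)^2}=-8c\,f''(x).
$$

Both $8cf+g$ and $8cf-g$ are therefore concave on $[a,\infty)$, which contains the values of $Y_k$ for $1\le k\le N$.

Let $X_1,X_2,\dots$ be independent uniform draws from $(n_j)_{j\ne i}$, and define $Z_k$ and $L_k$ as in Lemma 2. We apply in turn Jensen's inequality to $8cf\pm g$, Lemma 1 to $-f$, and Lemma 2:

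$$
\begin{aligned}
|\mathbb E g(Y_k)-g(k\mu)|&\le 8c\,\big(f(k\mu)-\mathbb E f(Y_k)\big)\\
&\le 8c\,\big(f(k\mu)-L_k\big)\\
&\le 8c\,\frac{\sigma^2}{\mu^2}\,(L_k-L_{k-1}).
\end{aligned}
$$

The terms $k=0$ in (2) coincide. Moreover $L_0=0$, and $L_N\le f(N\mu)$ by concavity. Summing over $k=1,\dots,N$ yields

$$
|\varphi_i-\psi_i|\le\frac{8c\,\sigma^2}{I\mu^2}\,f(N\mu),
$$

which is the first inequality in (3). The second follows from $1+N\mu/a\le2N\tau$. ∎

### A.3 Proof of Corollary 3

With $a=n^{\min}$, we have $a\le\nu$, $\sigma\le R$ and $4\zeta=R^2\tau/a$. Since $\ln\tau=\ln a+\ln(\tau/a)\le\ln\nu+\tau/a$, it follows that $\sigma^2\ln\tau\le\sigma^2\ln\nu+4\zeta$. Hence

$$
\sigma^2(1+\ln N+\ln\tau)\le(4+\ln\nu)\big(\sigma^2(1+\ln N)+\zeta\big),
$$

and (3) implies (1). ∎

### A.4 Proof of Theorem 1

We use Cantelli's fourth-moment argument. Let $b_j$ denote either $\gamma_jn_j$ or $\gamma_j^2n_j$, and let $m_I$ and $s_I^2$ be the empirical mean and variance of $b_1,\dots,b_I$. Put $\Delta_I=\sum_{j\in S_I}(b_j-m_I)$. Lemma 1, applied to the centered values with $F(x)=x^4$, gives

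$$
\mathbb E[\Delta_I^4\mid K_I=k]\le\frac kI\sum_{j\le I}(b_j-m_I)^4+3k(k-1)s_I^4\le4I^2s_I^4 ,
$$

where we used $\sum_j(b_j-m_I)^4\le(Is_I^2)^2$. Thus $\mathbb E\sum_I(\Delta_I/I)^4<\infty$, and $\Delta_I/I\to0$ almost surely. As $K_I/I\to U$, we obtain almost surely

$$
\frac1I\sum_{j\in S_I}\gamma_jn_j\to U\mu_A,\qquad \frac1I\sum_{j\in S_I}\gamma_j^2n_j\to U\mu_B>0 .
$$

The integer part changes $q/I$ by at most $1/I$. Therefore $q(S_I)/I\to U\mu_A^2/\mu_B$ almost surely, while $q([I])/I\to\mu_A^2/\mu_B$. ∎

### A.5 Proof of Proposition 4

(a) For $i=3$ we have $\mu=(m^2+m)/2$, $\sigma=R=(m^2-m)/2<\mu$, $\tau=m$ and $\zeta=R^2/4$. The right-hand side of (1) is thus at most $\frac\kappa2(1+\ln2+\frac14)\le\kappa$.

In (2), only the terms $k=1$ differ. The function $g(x)=\ln\big(1+m^2/(1+x)\big)$ satisfies $g(m)\ge\ln m$, $g(m^2)\ge0$ and $g(\mu)\le\ln3$. Hence

$$
\varphi_3-\psi_3=\frac13\Big(\frac{g(m)+g(m^2)}2-g(\mu)\Big)\ge\frac16\ln\frac m9 .
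$$

(b) This part follows the Taylor approach of [2], with boundedness replacing the tail estimate. Since $w''$ is integrable at infinity, $w'$ has a limit there, which is $0$ because $w$ is bounded. So $|w'(x)|\le c/x$ for $x\ge1$, and on this range $|g|\le2M$, $|g'(x)|\le2c/x$ and $|g''(x)|\le2c/x^2$.

For $x,y\ge1$ and $t=|y-x|/x$, we claim that

$$
|g(y)-g(x)-g'(x)(y-x)|\le(16M+4c)\,t^2 .
$$

If $t\le1/2$, Taylor's formula bounds the left-hand side by $4ct^2$. Otherwise it is at most $4M+2ct\le(16M+4c)t^2$.

Take $x=k\mu$ and $y=Y_k$. The linear term has mean zero, and Lemma 1 gives $\mathbb E[t^2]\le\sigma^2/(k\mu^2)$. The result follows from (2) and $\sum_{k=1}^N1/k\le1+\ln N$. ∎
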